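# A Second-Moment Proof of the Geiger–Heckerman Characterization of the Wishart, Normal, and Normal-Wishart Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger and Heckerman proved that global parameter independence forces the prior of a complete Gaussian DAG model on three or more variables to be normal-Wishart, and that it likewise characterizes the Wishart and normal distributions. We give a short proof of all three results. Exponential tilting preserves the assumed independence, and a calculation with first and second moments then determines the Laplace transform. The proof needs no induction on the dimension, no regularity theory for functional equations, and no appeal to the Skitovich–Darmois theorem. In dimension $n$ it uses only $n$ of the independence conditions, and it replaces the existence of a density by a non-degeneracy assumption.

## 1 Introduction

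A Gaussian Directed Acyclic Graphical (DAG) model describes an $n$-dimensional normal vector, with mean $\mu$ and precision matrix $W$, by regressing each coordinate on its parents in a graph. A prior satisfies *global parameter independence* (Spiegelhalter and Lauritzen, 1990) when the parameters of different regressions are independent. Geiger and Heckerman (2002) determined the priors that have this property for all complete DAGs at once.

To state their result, split the indices into any two non-empty sets, partition $\mu$ and $W$ accordingly, and put
$$
W_{11.2}=W_{11}-W_{12}W_{22}^{-1}W_{12}',\qquad \xi=\mu_2+W_{22}^{-1}W_{12}'\mu_1 .
$$
Let $\Omega$ be the cone of positive-definite symmetric $n\times n$ matrices. The Wishart distribution with parameters $\alpha>n-1$ and $T\in\Omega$ has a pdf on $\Omega$ proportional to $|W|^{(\alpha-n-1)/2}e^{-\operatorname{tr}(TW)/2}$. The pair $\{\mu,W\}$ is normal-Wishart if $W$ is Wishart and, given $W$, the vector $\mu$ is normal with mean $\nu$ and precision matrix $\gamma W$, where $\nu$ and $\gamma>0$ are constants.

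**Theorem** (Geiger and Heckerman, 2002, Theorems 7, 9, and 10). *Assume in each case that the random parameters have a pdf.*

*(a) Let $n\ge3$. A random matrix $W\in\Omega$ is Wishart if and only if $W_{11.2}$ is independent of $\{W_{12},W_{22}\}$ for every partitioning.*

*(b) Let $n\ge2$, and fix $W\in\Omega$ with no zero entry. A random vector $\mu$ is normal with precision matrix $\gamma W$ for some $\gamma>0$ if and only if $\mu_1$ is independent of $\xi$ for every partitioning.*

*(c) Let $n\ge3$. A random pair $\{\mu,W\}$ with $W\in\Omega$ is normal-Wishart if and only if $\{\mu_1,W_{11.2}\}$ is independent of $\{\xi,W_{12},W_{22}\}$ for every partitioning.*

The original proof of (a) is an induction whose base rests on a functional equation in four unknown densities. Two theorems of Járai are used to show that these densities are positive and smooth, after which the equation is solved by differentiation. Part (b) is another induction, started by the Skitovich–Darmois theorem, and the proof of (c) is given as a sketch.

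The closest later work is by Massam and Wesołowski (2006). They derived a version of (a), with only three pairs of partitionings, from a converse of the Matsumoto–Yor property for matrices of different dimensions. Their proof solves a matrix functional equation and assumes a differentiable pdf. Kołodziejek (2017) relaxed differentiability to continuity, which is still more than (a) assumes.

Here we prove the whole theorem with elementary calculus and linear algebra. Section 2 verifies the "only if" statements and singles out the conditions needed for the converses. Section 3 introduces tilted priors. Section 4 proves the converses of (a), (b), and (c) as Theorems 2, 3, and 4.

The general strategy has a long history. Lukacs (1955) and Olkin and Rubin (1962) turned a different independence property into differential equations for a transform. Casalis and Letac (1996) and Letac and Massam (1998) identified the Wishart distribution from its covariance as a function of its mean, as we do in the last step of Theorem 2. Letac and Wesołowski (2000) used Laplace transforms to prove the scalar Matsumoto–Yor converse without densities. Our main contribution is the derivation of the Wishart covariance from global parameter independence, in Steps 1–3 of Theorem 2.

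## 2 Global Parameter Independence in Gaussian DAG Models

The "only if" statements are classical. They follow from the identities
$$
\begin{aligned}
|W|&=|W_{11.2}|\,|W_{22}|,\\
\operatorname{tr}(TW)&=\operatorname{tr}(T_{11}W_{11.2})+\text{a function of }\{W_{12},W_{22}\},\\
x'Wx&=x_1'W_{11.2}x_1+(x_2+W_{22}^{-1}W_{12}'x_1)'\,W_{22}\,(x_2+W_{22}^{-1}W_{12}'x_1),
\end{aligned}
$$
the last applied to $x=\mu-\nu$. Replacing $W_{11}$ by $W_{11.2}$, or $\mu_2$ by $\xi$, or both, is a change of variables with Jacobian 1 whose range is a product set. By these identities, each of the three pdfs factorizes in the new variables as the theorem requires.

For the converses we use only the partitionings whose second block is a single index. Let $e_1,\dots,e_n$ be the standard basis, and let $x_{-i}$ denote the vector $x$ with coordinate $i$ deleted. For $A\in\Omega$, with columns $a_i$ and entries $a_{ij}$, define
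$$
A^{(i)}=A-\frac{a_ia_i'}{a_{ii}} .
$$
Row and column $i$ of $A^{(i)}$ vanish. The remaining block is the positive-definite matrix $A_{11.2}$ of the partitioning with second block $\{i\}$. For this partitioning, $\xi=w_i'\mu/w_{ii}$. Thus the conditions in (a), (b), and (c) imply, respectively, that for $i=1,\dots,n$,
$$
W^{(i)}\ \text{ is independent of }\ w_i, \tag{1}
$$
$$
\mu_{-i}\ \text{ is independent of }\ w_i'\mu, \tag{2}
$$
$$
\{\mu_{-i},W^{(i)}\}\ \text{ is independent of }\ \{w_i'\mu,\,w_i\}. \tag{3}
$$

Call $W$ *non-degenerate* if there is no symmetric matrix $B\neq0$ for which $\operatorname{tr}(BW)$ is almost surely constant. Every $W$ with a pdf is non-degenerate.

We need two textbook facts about the Wishart distribution (e.g., Muirhead, 1982, Chapter 3). First, it is the unique distribution on $\Omega$ with Laplace transform
$$
\mathrm E\,e^{-\operatorname{tr}(\theta W)}=|T|^{\alpha/2}\,|T+2\theta|^{-\alpha/2},\qquad\theta\in\Omega. \tag{4}
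$$
Second, for an integer $\alpha\ge n$ it is the distribution of $\sum_{l=1}^{\alpha}z_lz_l'$, where the $z_l$ are independent normal vectors with mean zero and covariance $T^{-1}$.

## 3 The Construction of Tilted Priors

Suppose that $U$ and $V$ are independent, and that we reweight their joint distribution by a positive integrable factor $g(U)h(V)$ and normalize. Then $U$ and $V$ remain independent, and the new distribution of $U$ does not depend on $h$.

We apply this observation to a random matrix $W\in\Omega$ with distribution $P$. For $\theta\in\Omega$ define
$$
L(\theta)=\mathrm E\,e^{-\operatorname{tr}(\theta W)},\qquad
dP_\theta=\frac{e^{-\operatorname{tr}(\theta W)}}{L(\theta)}\,dP,\qquad
M=M(\theta)=\mathrm E_\theta W\in\Omega .
$$
The entries of $W$ and $W^{(i)}$ are bounded in absolute value by $\operatorname{tr}W$. Also, $\operatorname{tr}(\theta W)\ge\varepsilon\operatorname{tr}W$, where $\varepsilon>0$ is the least eigenvalue of $\theta$. Hence all moments of $W$ and $W^{(i)}$ under $P_\theta$ are finite and smooth in $\theta$, and we may differentiate under the expectation. Writing $\partial_B$ for the derivative in the direction of a symmetric matrix $B$, we get
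$$
\partial_B\log L=-\operatorname{tr}(BM),\qquad
\partial_BM=-\operatorname{Cov}_\theta\big(W,\operatorname{tr}(BW)\big). \tag{5}
$$

Call $\theta$ *generic* if $M$ has no zero entry and $M^{(i)}_{jk}\ne0$ whenever $j,k\ne i$.

**Lemma 1.** *Let $W$ be non-degenerate and satisfy (1). Then (1) holds under every $P_\theta$, and the distribution of $W^{(i)}$ under $P_\theta$ does not depend on row and column $i$ of $\theta$. Furthermore, the generic $\theta$ are dense in $\Omega$.*

**Proof:** We have $\operatorname{tr}(\theta W)=\operatorname{tr}(\theta W^{(i)})+w_i'\theta w_i/w_{ii}$, and the first term on the right does not involve row or column $i$ of $\theta$. The observation above gives the first two claims.

By (5), $\operatorname{tr}(B\,\partial_BM)=-\operatorname{Var}_\theta\operatorname{tr}(BW)<0$ for $B\ne0$. So the map $\theta\mapsto M$ has an invertible derivative, and it sends open sets to open sets. It sends the non-generic $\theta$ into the zero set of a non-zero polynomial, namely the product of all $m_{jk}$ and all $m_{ii}m_{jk}-m_{ij}m_{ik}$ with $j,k\neq i$. That zero set has no interior point, so the set of non-generic $\theta$ has none. $\Box$

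## 4 Characterization of the Three Distributions

We begin with an unknown precision matrix.

**Theorem 2.** *Let $n\ge3$. A non-degenerate random matrix $W\in\Omega$ that satisfies (1) has a Wishart distribution.*

**Proof:** All expectations and covariances are taken under $P_\theta$. For vectors $a$ and $b$, write $a\wedge b=ab'-ba'$.

*Step 1. For each generic $\theta$ there is a number $\rho>0$ such that, for all $i$ and all vectors $x,z$,*
$$
\mathrm E\,W^{(i)}=\rho M^{(i)},\qquad \mathrm E\,[Wx\wedge Wz]=\rho\,(Mx\wedge Mz). \tag{6}
$$

Let $i\neq j$. The vector $W^{(i)}e_j$ differs from $w_j$ by a multiple of $w_i$, and the same holds with $i$ and $j$ exchanged. So
$$
w_i\wedge w_j=w_i\wedge W^{(i)}e_j=W^{(j)}e_i\wedge w_j .
$$
In each of the last two products the factors are independent. With $p=\mathrm E\,W^{(i)}e_j$ and $q=\mathrm E\,W^{(j)}e_i$, this gives
$$
\mathrm E\,[w_i\wedge w_j]=m_i\wedge p=q\wedge m_j .
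$$
Multiplying by any $y$ with $m_i'y=m_j'y=0$ yields $(p'y)m_i=-(q'y)m_j$, so $p'y=0$. Thus $p$ is a linear combination of $m_i$ and $m_j$. Since its $i$th coordinate is zero, $p=\rho_{ij}M^{(i)}e_j$ for some number $\rho_{ij}$, and then
$$
\mathrm E\,[w_i\wedge w_j]=\rho_{ij}\,(m_i\wedge m_j).
$$

The last equation shows that $\rho_{ij}=\rho_{ji}$. The symmetry of the matrix $\mathrm E\,W^{(i)}$, together with $M^{(i)}_{jk}\neq0$, shows that $\rho_{ij}=\rho_{ik}$ for $j,k\ne i$. So all the $\rho_{ij}$ have a common value $\rho$, and (6) follows by linearity. Comparing diagonal entries in the first equation of (6) gives $\rho>0$.

*Step 2. The number $\rho$ does not depend on $\theta$.*

Fix $i$, and choose two further distinct indices $j,k$. Consider the quadratic form $\delta(A)=a_{jj}a_{kk}-a_{jk}^2$ on symmetric matrices, and let $\delta(A,B)$ be the symmetric bilinear form with $\delta(A,A)=\delta(A)$. Put $S=W^{(i)}$ and $\bar S=\mathrm E\,S$.

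The matrix $W-S=w_iw_i'/w_{ii}$ has rank one, so $\delta(W-S)=0$ and
$$
\delta(W)=\delta(S)+2\delta(S,W-S).
$$
Moreover, $W-S$ is independent of $S$, and $\mathrm E\,\delta(W)=\rho\,\delta(M)$ by (6). Taking expectations,
$$
\rho\,\delta(M)=\mathrm E\,\delta(S)+2\delta(\bar S,M)-2\delta(\bar S).
$$
By (6), the matrix $M-\bar S/\rho$ also has rank one. Expanding $\delta(M-\bar S/\rho)=0$ gives
$$
\rho\,\delta(M)=2\delta(\bar S,M)-\delta(\bar S)/\rho .
$$
Since $\delta(\bar S)>0$, the last two equations imply
$$
\frac1\rho=2-\frac{\mathrm E\,\delta(S)}{\delta(\bar S)} .
$$

The right side is a smooth function on all of $\Omega$, and by Lemma 1 it does not depend on row and column $i$ of $\theta$. The $n$ functions obtained for $i=1,\dots,n$ agree at generic $\theta$, hence everywhere. Every partial derivative of this common function therefore vanishes. So $\rho$ is constant, and by continuity (6) holds for all $\theta\in\Omega$.

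*Step 3. With $c=1-\rho$ and $\langle x,y\rangle=x'My$, we have for every $\theta$*
$$
\operatorname{Cov}(x'Wy,\;z'Wt)=c\,\big(\langle x,z\rangle\langle y,t\rangle+\langle x,t\rangle\langle y,z\rangle\big). \tag{7}
$$

By continuity we may take $\theta$ generic. Let $D(x,y,z,t)$ be the left side of (7) minus the right side. We establish two properties of this multilinear form and deduce that it is zero.

First, $D$ is symmetric in all four arguments. It is clearly unchanged by exchanging $x$ with $y$, or $z$ with $t$. It is also unchanged by exchanging $y$ with $t$, because the second equation of (6) gives
$$
D(x,y,z,t)-D(x,t,z,y)=(\rho-1+c)\big(\langle x,y\rangle\langle z,t\rangle-\langle x,t\rangle\langle z,y\rangle\big)=0 .
$$

Second,
$$
D(e_i,x,u,v)=0\qquad\text{whenever }\ \langle e_i,u\rangle=\langle e_i,v\rangle=0. \tag{8}
$$
To see this, hold $u$ and $v$ fixed and move $\theta$ in the direction $B=e_ix'+xe_i'$. Only row and column $i$ of $\theta$ change, so $M^{(i)}=\mathrm E\,W^{(i)}/\rho$ is unaffected, by Lemma 1 and Step 2. Now
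$$
u'Mv=u'M^{(i)}v+\langle e_i,u\rangle\langle e_i,v\rangle/m_{ii},
$$
and the last term has derivative zero at the given $\theta$, because two of its factors vanish there. Hence $u'(\partial_BM)v=0$, which by (5) says that $\operatorname{Cov}(e_i'Wx,u'Wv)=0$. The right side of (7) also vanishes at $(e_i,x,u,v)$, so (8) holds.

Now let $f_k=M^{-1}e_k$, so that $\langle e_i,f_k\rangle$ equals 1 if $i=k$ and 0 otherwise. For $i\ne j$, symmetry and (8) give $D(e_i,e_j,f_k,f_l)=0$ unless $\{k,l\}=\{i,j\}$. Expanding $x$ and $y$ in the basis $f_1,\dots,f_n$, we find a number $d_{ij}$ such that
$$
D(e_i,e_j,x,y)=d_{ij}\big(\langle e_i,x\rangle\langle e_j,y\rangle+\langle e_j,x\rangle\langle e_i,y\rangle\big).
$$
Choose a third index $k$, and apply this formula to the pairs $i,j$ and $j,k$:
$$
d_{ij}\,m_{jk}=D(e_i,e_j,e_k,f_i)=D(e_j,e_k,e_i,f_i)=0 .
$$
Thus $d_{ij}=0$. By symmetry, the only coefficients of $D$ in the standard basis that can be non-zero are the $D(e_i,e_i,e_i,e_i)$. Finally, take $u=m_{ij}e_i-m_{ii}e_j$, for which $\langle e_i,u\rangle=0$. Then (8) gives
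$$
0=D(e_i,e_i,u,u)=m_{ij}^2\,D(e_i,e_i,e_i,e_i).
$$
So $D=0$, which proves (7).

*Step 4. Integration.*

By (7) and non-degeneracy, $2c\,m_{11}^2=\operatorname{Var}w_{11}>0$. Put $\alpha=1/c>0$. Equations (5) and (7) give $\partial_BM=-2c\,MBM$, that is, $\partial_B(M^{-1})=2cB$. Hence
$$
M=\alpha\,(T+2\theta)^{-1}
$$
for a constant symmetric matrix $T$. Since $T+2\theta\in\Omega$ for all $\theta\in\Omega$, the matrix $T$ is positive semidefinite. By the first equation of (5), $L(\theta)$ is a positive multiple of $|T+2\theta|^{-\alpha/2}$. Since $L(\theta)\to1$ as $\theta\to0$, the matrix $T$ is non-singular and $L$ is given by (4).

It remains to check that $\alpha>n-1$. We use the positivity of moments, in the spirit of Shanbhag (1988) and Peddada and Richards (1991). Fix $T$ and $\theta$, and let $\Delta_k$ be the leading $k\times k$ minor of $W$. Then $\mathrm E\,\Delta_k$ is a fixed linear combination of $k$th derivatives of $L$, divided by $L$. By (4), this expression is a polynomial in $\alpha$.

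We identify the polynomial from its values at integers $\alpha\ge n$. For these, the tilted distribution is Wishart with parameters $\alpha$ and $T+2\theta$, so $W$ is distributed as $\sum_{l=1}^\alpha z_lz_l'$ with covariance $(T+2\theta)^{-1}$ for each $z_l$. The Cauchy–Binet formula then writes $\Delta_k$ as a sum of $\binom\alpha k$ squared determinants, each with the same positive mean, which does not depend on $\alpha$. So the polynomial is a positive multiple of $\alpha(\alpha-1)\cdots(\alpha-k+1)$. For the given $W\in\Omega$ we have $\mathrm E\,\Delta_k>0$ for $k=1,\dots,n$. Therefore $\alpha,\alpha-1,\dots,\alpha-n+1$ are all positive. $\Box$

Next comes an unknown mean. We use the familiar second-derivative argument for characterizing the normal distribution, with a Gaussian weight that makes all moments finite.

**Theorem 3.** *Let $n\ge2$, and fix $W\in\Omega$ with no zero entry. A random vector $\mu$ that satisfies (2) is normal with covariance $\tau W^{-1}$ for some $\tau\ge0$, where $\tau=0$ means that $\mu$ is constant.*

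**Proof:** For $t\in\mathbb R^n$, let $Q_t$ be the distribution of $\mu$ reweighted by $\exp(t'\mu-\mu'W\mu/2)$. Let $K(t)$ be the logarithm of the mean of this weight. Then $K$ is finite and smooth, and its Hessian $C$ is the covariance of $\mu$ under $Q_t$.

The term $t'\mu$ is linear in the coordinates $\mu_{-i}$ and $w_i'\mu$, and
$$
\mu'W\mu=\mu'W^{(i)}\mu+(w_i'\mu)^2/w_{ii}.
$$
So the weight is a function of $\mu_{-i}$ times a function of $w_i'\mu$, and (2) holds under $Q_t$. Hence $(CW)_{ji}=\operatorname{Cov}(\mu_j,w_i'\mu)=0$ for $j\ne i$, so $CW$ is diagonal. Because $W(CW)$ is symmetric and $W$ has no zero entry, the diagonal entries of $CW$ are equal. Thus $C=\lambda(t)W^{-1}$.

The map $t\mapsto W\nabla K(t)$ therefore has Jacobian matrix $\lambda(t)I$. Its $i$th coordinate depends on $t_i$ alone, and so does the derivative $\lambda$ of that coordinate. Taking $i=1$ and $i=2$ shows that $\lambda$ is constant. So $K$ is quadratic, and $Q_0$ is normal with covariance $\lambda W^{-1}$.

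If $\lambda=0$, then $\mu$ is constant. Otherwise, removing the weight shows that $\mu$ has a pdf proportional to $\exp(b'\mu-\gamma\,\mu'W\mu/2)$ for some vector $b$, where $\gamma=1/\lambda-1$. Integrability forces $\gamma>0$, and we take $\tau=1/\gamma$. $\Box$

When both parameters are unknown, we follow Geiger and Heckerman in conditioning on $W$ and in the argument that the scale factor is constant. We handle the conditional mean by a change of signs.

**Theorem 4.** *Let $n\ge3$. Suppose that $W\in\Omega$ is non-degenerate, that $\mu$ is not almost surely constant, and that (3) holds. Then $\{\mu,W\}$ has a normal-Wishart distribution.*

**Proof:** Condition (3) implies (1), so $W$ is Wishart by Theorem 2. In particular, its distribution has the same null sets as Lebesgue measure on $\Omega$, and almost surely $W$ has no zero entry.

Conditioning on $W$ is the same as conditioning on $W^{(i)}$ and $w_i$. So by (3), $\mu_{-i}$ and $w_i'\mu$ are conditionally independent given $W$. Furthermore, the conditional distribution of $\mu_{-i}$ depends only on $W^{(i)}$, and that of $w_i'\mu$ depends only on $w_i$. By Theorem 3, for almost every $W$ the conditional distribution of $\mu$ is normal, with some mean $\eta(W)$ and covariance $\tau(W)W^{-1}$. We must show that $\tau$ and $\eta$ are almost surely constant.

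The conditional variance of $w_i'\mu$ is $\tau w_{ii}$, so $\tau$ is a function of $w_i$. For $j\ne i$, the conditional variance of $\mu_j$ is $\tau\,(W^{-1})_{jj}$. Here $(W^{-1})_{jj}$ is an entry of the inverse of the non-zero block of $W^{(i)}$, so $\tau$ is also a function of $W^{(i)}$. By (1), $\tau$ is independent of itself, hence constant.

For the conditional means, there are measurable functions $g_i$ and $h_i$ such that, almost everywhere on $\Omega$,
$$
\eta_{-i}(W)=g_i(W^{(i)}),\qquad w_i'\,\eta(W)=h_i(w_i). \tag{9}
$$
Let $\sigma_k$ change the signs of the off-diagonal entries in row and column $k$. This map sends $\Omega$ onto itself and preserves Lebesgue measure, so it may be substituted into identities that hold almost everywhere. It leaves $W^{(k)}$ unchanged, so (9) gives $\eta_j\circ\sigma_k=\eta_j$ for $k\neq j$. But $\sigma_j$ is the composition of all the $\sigma_k$ with $k\ne j$. Hence $\eta\circ\sigma_i=\eta$ almost everywhere, for every $i$.

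Now evaluate the second equation of (9) at $W$ and at $\sigma_iW$, and subtract. With $z=(w_i)_{-i}$, we find that $z'g_i(W^{(i)})$ is almost surely a function of $w_i$. Let $\tilde S$ be a copy of $W^{(i)}$ that is independent of $W$. By (1), the pairs $\{\tilde S,w_i\}$ and $\{W^{(i)},w_i\}$ have the same distribution, so
$$
z'\big[g_i(W^{(i)})-g_i(\tilde S)\big]=0\qquad\text{almost surely.}
$$
The vector $z$ has a pdf and is independent of the bracket, so the bracket vanishes almost surely. Thus $\eta_{-i}(W)$ equals an independent copy of itself and is constant. Taking $i=1$ and $i=2$ shows that $\eta$ is constant. Finally, $\tau>0$ because $\mu$ is not constant. $\Box$

The existence of a pdf makes $W$ non-degenerate and $\mu$ non-constant. Theorems 2–4 and Section 2 therefore prove the theorem of the introduction.

## 5 Discussion

The assumption $n\ge3$ enters the proof of Theorem 2 twice. Step 2 needs a $2\times2$ minor that avoids the index $i$, and Step 3 needs a third index to eliminate $d_{ij}$. The assumption is necessary. For $n=2$, Geiger and Heckerman (2002) observe that a Wishart pdf may be reweighted by a function of $w_{12}$ without losing global parameter independence.

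Some non-degeneracy assumption is also necessary, since every diagonal matrix with independent positive diagonal entries satisfies (1). Positivity and smoothness of the pdf, on the other hand, are needed neither as assumptions nor as intermediate steps in Theorem 2. We differentiate only with respect to the tilting parameter, in which smoothness is automatic.

Our $n$ conditions differ from the three pairs of conditions used by Massam and Wesołowski (2006), and we do not recover their theorem for general $n$. It would be interesting to know whether a block version of (6) removes the density assumption from that theorem as well.

## References

Casalis, M. and Letac, G. (1996). The Lukacs–Olkin–Rubin characterization of Wishart distributions on symmetric cones. *Annals of Statistics* 24, 763–786.

Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics* 30, 1412–1440. Corrected version (2021), arXiv:2105.03248.

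Kołodziejek, B. (2017). The Matsumoto–Yor property and its converse on symmetric cones. *Journal of Theoretical Probability* 30, 624–638. arXiv:1409.5256.

Letac, G. and Massam, H. (1998). Quadratic and inverse regressions for Wishart distributions. *Annals of Statistics* 26, 573–595.

Letac, G. and Wesołowski, J. (2000). An independence property for the product of GIG and gamma laws. *Annals of Probability* 28, 1371–1383.

Lukacs, E. (1955). A characterization of the gamma distribution. *Annals of Mathematical Statistics* 26, 319–324.

Massam, H. and Wesołowski, J. (2006). The Matsumoto–Yor property and the structure of the Wishart distribution. *Journal of Multivariate Analysis* 97, 103–123.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

Olkin, I. and Rubin, H. (1962). A characterization of the Wishart distribution. *Annals of Mathematical Statistics* 33, 1272–1280.

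Peddada, S. D. and Richards, D. St. P. (1991). Proof of a conjecture of M. L. Eaton on the characteristic function of the Wishart distribution. *Annals of Probability* 19, 868–874.

Shanbhag, D. N. (1988). The Davidson–Kendall problem and related results on the structure of the Wishart distribution. *Australian Journal of Statistics* 30A, 272–280.

Spiegelhalter, D. J. and Lauritzen, S. L. (1990). Sequential updating of conditional probabilities on directed graphical structures. *Networks* 20, 579–605.
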